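\documentclass[12pt]{amsart}

\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\usepackage{amssymb, amsmath, amsthm, mathrsfs, enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypoP}{P\kern-1mm}
\numberwithin{equation}{section}
\setlist[enumerate]{leftmargin=*, label=\arabic*.}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\scr}[1]{\mathscr{#1}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ee}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\GL}{GL}
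\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Survival outside the support of the harmonic function]{Survival of a product of random matrices outside the support of the harmonic function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

This article studies how long a product of random matrices can keep a vector out of the unit ball when it starts at a zero of the harmonic function $V$. We work in $\GL_d(\bb R)$, $d\geq 2$, under the conditions \textbf{P1}--\textbf{P4} below: exponential moment, strong irreducibility, contraction and zero Lyapunov exponent. Let $\tau_v$ be the first time $n\geq1$ at which the walk started at $v$ lies in the ball. When $V(v)>0$, the probability $\bb P(\tau_v>n)$ is of order $n^{-1/2}$.

Grama, Le Page and Peign\'e \cite{GLP} impose a fifth condition, which makes $V$ positive outside the ball. A walk started at a zero of $V$ then dies at its first step. Grama, Lauvergnat and Le Page \cite{GLL24} remove this condition, describe the support of $V$, and prove that $\bb P(\tau_v>n)\leq c_1\e^{-c_2n}$ outside it. This bound comes from their theorem on Markov walks \cite{GLL18}, where a chain with four states is shown to attain it. To our knowledge nothing more is known about this regime. We ask for the true order of $\bb P(\tau_v>n)$ when $V(v)=0$.

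For laws with a density, the exponential bound is never attained. If the density is bounded, then at every zero of $V$,
\[
\bb P(\tau_v>n)\leq \frac{c^n}{(n!)^{(d+1)/2}}.
\]
More generally, for a density in $L^q$ with $1<q\leq\infty$, the same bound holds with the exponent
\begin{equation}\label{eq:alpha}
\alpha(d,q)=\min\left\{\frac{d+1}{2}-\frac1q,\ d\left(1-\frac1q\right)\right\}.
\end{equation}
This is the best exponent valid for the whole class, for every $d\geq 2$ and every such $q$. The extremal examples change at $q=2$. For finitely supported laws the answer is quite different. Up to bounded factors, and allowing starting points in the ball as in \cite{GLL24}, we characterize the positive sequences that occur as $\bb P(\tau_v>n)$ at a zero of $V$. In particular an exponential rate need not exist. These results are Theorems \ref{th:density} and \ref{th:finite}.

The upper bounds rest on a homogeneous function $\beta$ that cannot increase along a surviving trajectory, much like the extremal norms of Barabanov \cite{Bar}. We have no regularity for $\beta$ beyond semicontinuity. Its monotonicity nevertheless extends a compression of the perturbed transition operator to a half-plane. The Phragm\'en--Lindel\"of principle then turns decay at high frequency into factorial decay in time. Our high frequency estimate adapts the classical Fourier argument for the smoothness of typical projections, see \cite{Mat}. For high frequency estimates of another kind, which need no density, see Li \cite{Li}; for the operator approach to exponential persistence rates, see \cite{AMZ}. The finitely supported examples use the coding of words by matrices and affine maps, an idea from \cite{Pat, KCG}.

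\subsection{Notation and known results}

Let $\bb G=\GL_d(\bb R)$ with $d\geq 2$. We write $\norm{\cdot}$ for the Euclidean norm and the operator norm, $\bb B$ for the closed unit ball of $\bb R^d$, and $(v)_1$ for the first coordinate of $v$. The direction of $v\neq0$ is $\overline v\in\bb P(\bb R^d)$. We set $g\cdot\overline v=\overline{gv}$ and $\rho(g,\overline v)=\log(\norm{gv}/\norm v)$.

The Hilbert--Schmidt norm of a matrix is $\abs g$. Its unit sphere is $\Sigma$, with uniform probability $\bsig$. The spaces $L^r$ on $\Sigma$ and on $\bb P(\bb R^d)$ refer to the uniform probabilities, and $r'$ is the exponent conjugate to $r$. Densities on $\bb G$ refer to Lebesgue measure on the matrix entries. The letter $c$ denotes positive constants which may depend on the law and may change from line to line. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$.

Let $(g_n)_{n\geq1}$ be i.i.d.\ with law $\bmu$ on $\bb G$, and let $G_n=g_n\cdots g_1$. Denote by $A$ the support of $\bmu$ and by $\Gamma_\mu$ the closed semigroup that it generates.

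\begin{hypoP}
$\bb E\max(\norm{g_1},\norm{g_1^{-1}})^{\delta_0}<\infty$ for some $\delta_0>0$.
\end{hypoP}
\begin{hypoP}[Strong irreducibility]
$\Gamma_\mu$ preserves no finite union of non-zero proper subspaces.
\end{hypoP}
\begin{hypoP}[Contraction]
There are $h_n\in\Gamma_\mu$ such that $h_n/\norm{h_n}$ tends to a matrix of rank one.
\end{hypoP}
\begin{hypoP}
The Lyapunov exponent $\lim_n n^{-1}\bb E\log\norm{G_n}$ is zero.
\end{hypoP}

For every $v\neq0$, in $\bb B$ or not, set
\[
\tau_v=\inf\{n\geq1: G_nv\in\bb B\},\qquad V(v)=\lim_{n\to\infty}\bb E\left(\log\norm{G_nv};\,\tau_v>n\right).
\]
The limit exists by \cite{GLL24}, where it is written $V(x,y)$ with $x=(\mathrm{Id},\overline v)$ and $y=\log\norm v$. Define
\[
Z=\{v\neq0: V(v)=0\},\qquad p_n=\sup_{v\in Z}\bb P(\tau_v>n),
\]
with the convention $\sup\emptyset=0$. We shall use the following consequences of Propositions 0.11 and 0.12 of \cite{GLL24}.

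\begin{proposition}\label{pr:known}
Assume \textbf{P1}--\textbf{P4}. For every sufficiently large $K>1$:
\begin{enumerate}
\item $V(v)>0$ whenever $\norm v>K$.
\item $V(v)>0$ if and only if $\bb P(\norm{G_nv}>K,\,\tau_v>n)>0$ for some $n\geq1$.
\item There are $c_1,c_2>0$ such that $p_n\leq c_1\e^{-c_2n}$ for all $n$.
\end{enumerate}
\end{proposition}

We fix such a $K$.

\subsection{The gauge of the zero set}

For $v\neq0$, let
\[
\beta(v)=\sup\{t>0: V(v/t)>0\}\in(0,\infty].
\]

\begin{lemma}\label{le:gauge}
Assume \textbf{P1}--\textbf{P4}.
\begin{enumerate}
\item The function $\beta$ is lower semicontinuous and $Z=\{\beta\leq1\}$. Moreover $\beta(v)\geq\norm v/K$ and $\beta(tv)=\abs t\beta(v)$ for $t\neq0$.
\item For every $g\in A$ and $v\neq0$, we have $\min(\norm{gv},\beta(gv))\leq\beta(v)$. In particular $gZ\subseteq Z\cup\bb B$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Point 1.} The event in point 2 of Proposition \ref{pr:known} is an open condition on $(g_1,\dots,g_n)$. Hence $V(v)>0$ if and only if there are $n\geq 1$ and $h_1,\dots,h_n\in A$ such that
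\begin{equation}\label{eq:word}
\norm{h_k\cdots h_1v}>1\quad(1\leq k\leq n),\qquad\norm{h_n\cdots h_1v}>K.
\end{equation}
So $\{V>0\}$ is open, symmetric and stable under multiplication by $t\geq1$. It follows that $V(v/t)>0$ exactly when $t<\beta(v)$. Together with point 1 of Proposition \ref{pr:known}, this gives all the claims.

\textit{Point 2.} Let $0<t<\min(\norm{gv},\beta(gv))$. Some word satisfies \eqref{eq:word} for $gv/t$, and $\norm{gv/t}>1$. Putting $g$ at the start of this word shows that $V(v/t)>0$, that is, $t<\beta(v)$.
\end{proof}

Consider the Borel set $E=\{\overline v:\beta(v)<\norm v\}$, and on it the function $b(\overline v)=\log(\beta(v)/\norm v)$. When $x=\overline v$ and $g\cdot x$ both belong to $E$, set
\[
\Delta(g,x)=\log\frac{\beta(v)}{\beta(gv)}=b(x)-b(g\cdot x)-\rho(g,x).
\]
By Lemma \ref{le:gauge},
\begin{equation}\label{eq:Delta}
\Delta(g,x)\geq0\quad\text{if }g\in A,\qquad\text{and}\qquad\Delta(\e^{-s}g,x)=\Delta(g,x)+s.
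\end{equation}
For $\theta\geq1$ we introduce the positive operator
\[
\mathbf T_\theta\varphi(x)=\one_E(x)\int_{\bb G}\one_E(g\cdot x)\,\e^{-\theta\Delta(g,x)}\varphi(g\cdot x)\,\bmu(\dd g).
\]

\begin{lemma}\label{le:chernoff}
Assume \textbf{P1}--\textbf{P4}. For all $v\in Z$, $n\geq1$ and $\theta\geq1$,
\[
\bb P(\tau_v>n+1)\leq K^\theta\,\bb E\left(\mathbf T_\theta^n1(g_1\cdot\overline v)\right).
\]
\end{lemma}

\begin{proof}
On the event $\{\tau_v>n+1\}$, Lemma \ref{le:gauge} gives $1/K<\beta(G_kv)\leq1<\norm{G_kv}$ for $1\leq k\leq n+1$. All these directions therefore lie in $E$, and
\[
\sum_{k=1}^{n}\Delta(g_{k+1},G_k\cdot\overline v)=\log\frac{\beta(G_1v)}{\beta(G_{n+1}v)}\leq\log K.
\]
The exponential Markov inequality concludes the proof.
\end{proof}

\subsection{A high frequency estimate}

For $t\in\bb R$, a function $F$ on $\Sigma$ and a function $\varphi$ on $\bb P(\bb R^d)$, set
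\[
\Pi_t(F,\varphi)(x)=\int_\Sigma F(h)\,\e^{it\rho(h,x)}\varphi(h\cdot x)\,\bsig(\dd h).
\]

\begin{lemma}\label{le:fourier}
There is a constant $c_d$, depending only on $d$, such that for all $t\in\bb R$:
\begin{enumerate}
\item $\sup_x\abs{\Pi_t(F,\varphi)(x)}\leq\norm F_r\norm\varphi_{r'}$ for $1\leq r\leq\infty$.
\item $\norm{\Pi_t(F,\varphi)}_2\leq c_d(1+\abs t)^{-(d-1)/2}\norm F_2\norm\varphi_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Point 1.} For each $x$, the direction $h\cdot x$ is uniform under $\bsig$. Apply H\"older's inequality.

\textit{Point 2.} By point 1 we may assume that $\abs t\geq1$. Put $s=(d-1)/2$ and
\[
\Phi(w)=\norm w^{it}\varphi(\overline w),\qquad k(g)=\frac{\abs g^{-it}F(g/\abs g)\,\one_{\{\abs g\leq1\}}}{\operatorname{vol}\{\abs g\leq1\}}.
\]
Then $\norm k_2=c\norm F_2$. For a unit vector $u$, let $k_u$ be the density of the image of $k(g)\,\dd g$ under $g\mapsto gu$. It is square integrable and supported in $\bb B$, and its Fourier transform is $\widehat k_u(\xi)=\widehat k(\xi u^T)$. Fix a smooth function $\zeta$ equal to $1$ on $\bb B$ and supported in $2\bb B$. Polar coordinates give
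\[
\Pi_t(F,\varphi)(\overline u)=\int k(g)\Phi(gu)\,\dd g=\int_{\bb R^d}k_u(w)\zeta(w)\Phi(w)\,\dd w.
\]
In terms of Sobolev norms on $\bb R^d$, the modulus of this integral is at most $\norm{k_u}_{H^s}\norm{\zeta\Phi}_{H^{-s}}$. It is thus enough to prove that
\begin{equation}\label{eq:two}
\int_{\bb S^{d-1}}\norm{k_u}_{H^s}^2\dd u\leq c\norm k_2^2\qquad\text{and}\qquad\norm{\zeta\Phi}_{H^{-s}}\leq c\abs t^{-s}\norm\varphi_2.
\end{equation}

Let $\mathfrak m$ be the image of the measure $(1+\norm\xi)^{d-1}\dd\xi\,\dd u$ under $(\xi,u)\mapsto\xi u^T$. We claim that $\mathfrak m$ gives uniformly bounded mass to balls of radius $1$. Indeed, if such a ball contains $\xi_0u_0^T$ and $\xi u^T$, then
\[
\norm{\xi-\langle u_0,u\rangle\xi_0}^2+\norm{\xi_0}^2\left(1-\langle u_0,u\rangle^2\right)=\abs{\xi u^T-\xi_0u_0^T}^2\leq4.
\]
This confines $u$ to a set of measure at most $c(1+\norm{\xi_0})^{-(d-1)}$. For each $u$, it confines $\xi$ to a ball of radius $2$ on which $\norm\xi\leq\norm{\xi_0}+2$. The claim follows.

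Since $k$ is supported in the unit ball, $\widehat k=\widehat k*\psi$ for a fixed Schwartz function $\psi$. By the Cauchy--Schwarz inequality, $|\widehat k|^2\leq\norm\psi_1(|\widehat k|^2*\abs\psi)$. Therefore
\[
\int|\widehat k|^2\,\dd\mathfrak m\leq\norm\psi_1\|\widehat k\|_2^2\,\sup_Y\int\abs{\psi(X-Y)}\mathfrak m(\dd X)\leq c\norm k_2^2,
\]
which is the first bound in \eqref{eq:two}.

For the second, let $\chi$ be a test function. Homogeneity gives
\[
\int\Phi(w)\chi(\e^{-a}w)\,\e^{-da}\,\dd w=\e^{iat}\int\Phi\chi,\qquad a\in\bb R.
\]
Differentiating at $a=0$, we get $\int\Phi\,L\chi=it\int\Phi\chi$, where $L\chi=-\langle w,\nabla\chi\rangle-d\,\chi$. Using this identity $d-1$ times,
\[
\abs{\int\Phi\zeta\chi}=\abs t^{-(d-1)}\abs{\int\Phi\,L^{d-1}(\zeta\chi)}\leq c\abs t^{-2s}\norm\varphi_2\norm\chi_{H^{2s}}.
\]
So $\norm{\zeta\Phi}_{H^{-2s}}\leq c\abs t^{-2s}\norm\varphi_2$. We conclude with $\norm{\zeta\Phi}_{H^{-s}}^2\leq\norm{\zeta\Phi}_{L^2}\norm{\zeta\Phi}_{H^{-2s}}$.
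\end{proof}

\subsection{Proof of the upper bounds}

Suppose for the moment that $A$ is a bounded set of matrices. For $h\in\Sigma\cap\bb G$, let $m(h)=\sup\{\varrho>0:\varrho h\in A\}$. This function is bounded and upper semicontinuous, and $m(h)h\in A$ for $h$ in $\Sigma_+=\{m>0\}$. For $\operatorname{Re}z\geq0$, set
\[
R_z(F,\varphi)(x)=\one_E(x)\int_{\Sigma_+}F(h)\,\one_E(h\cdot x)\,\e^{-z\Delta(m(h)h,x)}\varphi(h\cdot x)\,\bsig(\dd h).
\]

\begin{lemma}\label{le:PL}
Assume \textbf{P1}--\textbf{P4} and that $A$ is bounded. For $1<r\leq2$, $\theta\geq1$ and $F,\varphi\geq0$,
\[
\norm{R_\theta(F,\varphi)}_{r'}\leq c\,\theta^{-(d-1)/r'}\norm F_r\norm\varphi_{r'}.
\]
\end{lemma}

\begin{proof}
First let $r=2$. Take $F$, $\varphi$ and $\psi$ of norm $1$ in $L^2$, and put $H(z)=\int R_z(F,\varphi)\psi\,\dd x$. By \eqref{eq:Delta} and point 1 of Lemma \ref{le:fourier}, $H$ is the Laplace transform of a finite complex measure on $[0,\infty)$. It is therefore bounded and continuous on $\{\operatorname{Re}z\geq0\}$, and holomorphic inside.

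On the imaginary axis, the functions $b$ and $m$ appear only in factors of modulus one:
\[
R_{it}(F,\varphi)=\one_E\,\e^{-itb}\ \Pi_t\left(\one_{\Sigma_+}m^{it}F,\ \one_E\,\e^{itb}\varphi\right).
\]
By point 2 of Lemma \ref{le:fourier}, the function $(1+z)^{(d-1)/2}H(z)$ is bounded by $c_d$ on this axis. It grows at most polynomially, so by the Phragm\'en--Lindel\"of principle it is bounded by $c_d$ on the half-plane. Taking $z=\theta$ and the supremum over $\psi$ settles the case $r=2$.

For $1<r<2$, write $F\varphi=(F^{r/2}\varphi^{r'/2})^{2/r'}(F^r)^{1-2/r'}$. If $\norm F_r=\norm\varphi_{r'}=1$, H\"older's inequality gives
\[
R_\theta(F,\varphi)\leq R_\theta\big(F^{r/2},\varphi^{r'/2}\big)^{2/r'}.
\]
The case $r=2$ applies to the right-hand side and yields the result.
\end{proof}

The next proposition makes no assumption on the support.

\begin{proposition}[Upper bounds]\label{pr:upper}
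Assume \textbf{P1}--\textbf{P4}. Let $F\,\dd\bsig$ be the absolutely continuous part of the law of $g_1/\abs{g_1}$, and let $\mathfrak s$ be the mass of its singular part.
\begin{enumerate}
\item We have $\limsup_n p_n^{1/n}\leq\mathfrak s$.
\item If $\mathfrak s=0$ and $F\in L^2$, then $p_n\leq c^n(n!)^{-(d-1)/2}$ for all $n\geq1$.
\item If $\bmu$ has a density in $L^q$ with $1<q\leq\infty$, then $p_n\leq c^n(n!)^{-\alpha(d,q)}$ for all $n\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $\bmu=\bmu'+\bmu''$, where $\bmu'$ projects to $F\,\dd\bsig$ and $\bmu''$ has mass $\mathfrak s$. If $Z$ lies in a hyperplane, then $\bmu'\{g:gv\in Z\}=0$ for every $v\neq0$. A surviving walk stays in $Z$, so $p_n\leq\mathfrak s^n$ and all three points hold. Otherwise $Z$ contains a basis. Since $\norm{gv}\leq K$ for $g\in A$ and $v\in Z$, the set $A$ is then bounded. We assume this from now on.

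Let $\mathbf T_\theta=\mathbf T_\theta'+\mathbf T_\theta''$ be the decomposition induced by that of $\bmu$. Each $g\in A$ equals $\e^{-s}m(h)h$ with $h\in\Sigma_+$ and $s\geq0$. Hence, by \eqref{eq:Delta},
\begin{equation}\label{eq:dom}
\mathbf T_\theta'\varphi\leq R_\theta(F,\varphi)\qquad\text{for }\varphi\geq0.
\end{equation}

\textit{Point 1.} Let $\ee_l=\norm{F-\min(F,l)}_1$, which tends to $0$ as $l\to\infty$. By \eqref{eq:dom} and Lemmas \ref{le:fourier} and \ref{le:PL}, for $0\leq\varphi\leq1$,
\[
\norm{\mathbf T_\theta'\varphi}_2\leq\ee_l+c\,l\,\theta^{-(d-1)/2},\qquad\sup\mathbf T_\theta'\varphi\leq\ee_l+l\norm\varphi_1.
\]
Consider functions $0\leq\varphi_\theta\leq1$ and let $\theta\to\infty$. The first bound shows that $\mathbf T_\theta'\varphi_\theta\to0$ in $L^1$. If moreover $\varphi_\theta\to0$ in $L^1$, the second shows that $\mathbf T_\theta'\varphi_\theta\to0$ uniformly. In that case also $\mathbf T_\theta''\varphi_\theta\to0$ in $L^1$, by dominated convergence, because each $g$ acts as a diffeomorphism.

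Thus, in the expansion of $(\mathbf T_\theta'+\mathbf T_\theta'')^k1$, every term with at least two factors $\mathbf T_\theta'$ tends to $0$ uniformly. For $k\geq2$ we obtain
\[
\limsup_{\theta\to\infty}\ \sup\mathbf T_\theta^k1\leq\mathfrak s^k+k\,\mathfrak s^{k-1}.
\]
By Lemma \ref{le:chernoff}, $\limsup_np_n^{1/n}\leq(\sup\mathbf T_\theta^k1)^{1/k}$ for all $\theta$ and $k$. Let $\theta\to\infty$ and then $k\to\infty$.

\textit{Point 2.} Suppose that, for some $r\in(1,2]$ and $\alpha>0$,
\begin{equation}\label{eq:goal}
F\in L^r\qquad\text{and}\qquad\norm{\mathbf T_\theta}_{L^{r'}\to L^{r'}}\leq c\,\theta^{-\alpha}\quad(\theta\geq1).
\end{equation}
Since $\mathfrak s=0$, Lemma \ref{le:chernoff} with $\theta=n$ and point 1 of Lemma \ref{le:fourier} give
\[
p_{n+1}\leq K^n\norm F_r\norm{\mathbf T_n^n1}_{r'}\leq\norm F_r\left(cKn^{-\alpha}\right)^n.
\]
As $(n+1)!\leq(2n)^n$, it follows that $p_n\leq c^n(n!)^{-\alpha}$. By \eqref{eq:dom} and Lemma \ref{le:PL}, \eqref{eq:goal} holds with $r=2$ and $\alpha=(d-1)/2$.

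\textit{Point 3.} Here again $\mathfrak s=0$. We check \eqref{eq:goal} with $r=\min(q,2)$. Let $f$ be the density of $\bmu$. In the coordinates $g=\e^{-s}m(h)h$, the measure $\bmu$ becomes $F_s(h)\,\bsig(\dd h)\,\dd s$ on $\Sigma_+\times[0,\infty)$, where
\[
F_s(h)=c\left(\e^{-s}m(h)\right)^{d^2}f\left(\e^{-s}m(h)h\right).
\]
Since $m$ is bounded, the function $s\mapsto\norm{F_s}_q$ belongs to $L^q(0,\infty)$. For the same reason $F(h)=c\int_0^{m(h)}f(\varrho h)\varrho^{d^2-1}\dd\varrho$ belongs to $L^q$. By \eqref{eq:Delta},
\[
\mathbf T_\theta\varphi=\int_0^\infty\e^{-\theta s}R_\theta(F_s,\varphi)\,\dd s.
\]
Lemma \ref{le:PL} and H\"older's inequality in $s$ now give
\[
\norm{\mathbf T_\theta}_{L^{r'}\to L^{r'}}\leq c\,\theta^{-(d-1)/r'}\int_0^\infty\e^{-\theta s}\norm{F_s}_q\dd s\leq c\,\theta^{-(d-1)/r'-1/q'}.
\]
Finally $(d-1)/r'+1/q'=\alpha(d,q)$.
\end{proof}

\subsection{Proof of optimality}

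The following lemma lets us build examples without attending to \textbf{P2}--\textbf{P4}. For a measure $\bmu_0$ on $\bb G$, set
\[
Q_n(v,t)=\bmu_0^{\otimes n}\left\{(h_1,\dots,h_n):\abs{(h_k\cdots h_1v)_1}>t\ \text{ for }1\leq k\leq n\right\}.
\]

\begin{lemma}[Completion]\label{le:completion}
Let $\bmu_0$ be a compactly supported measure on $\bb G$ of mass less than $1$. Let $\scr T\subseteq\bb R^d\setminus\{0\}$ be bounded and let $0<\delta\leq1/2$. Suppose that for all $g\in\supp\bmu_0$ and $v\in\scr T$,
\[
gv\in\scr T\qquad\text{or}\qquad\abs{(gv)_1}\leq1-\delta.
\]
Then there are a compactly supported law $\bmu$ satisfying \textbf{P1}--\textbf{P4} and a matrix $D=\diag(1,\ee,\dots,\ee)$, $\ee>0$, such that $D\scr T\subseteq Z$ and
\[
Q_n(v,1)\leq\bb P(\tau_{Dv}>n)\leq Q_n(v,1-\delta),\qquad v\in\scr T,\ n\geq1.
\]
If $\bmu_0$ is finitely supported, or has a density in $L^q$, then $\bmu$ can be chosen with the same property.
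\end{lemma}

\begin{proof}
Take a random matrix $g$ with compact support in $\bb G$, small enough that $\norm{gv}\leq1/2$ for all $v\in\scr T$. We require its support to contain positive multiples of $\diag(2,1,\dots,1)$ and of the rotations of angle $1$ in the coordinate planes. Its law can be chosen finitely supported or with a bounded density.

Let $\iota_1,\iota_2$ be uniform on $\{0,1\}$, with $g,\iota_1,\iota_2$ independent. Let $U=\diag(1,M,\dots,M)$, $0<s\leq1$ and $\gamma=1-\bmu_0(\bb G)$. Define $\bmu_1$ as $\gamma$ times the law of $s^{\iota_1}U^{\iota_2}g$. Every $h\in\supp\bmu_1$ satisfies $\abs{(hv)_1}\leq1/2$ on $\scr T$.

The probability $\bmu_0+\bmu_1$ satisfies \textbf{P1} and \textbf{P3}. It satisfies \textbf{P2} because the rotations generate a dense subsemigroup of $\mathrm{SO}(d)$. Its Lyapunov exponent is at least the mean of $d^{-1}\log\abs{\det}$, which is positive when $s=1$ and $M$ is large. Fix such an $M$. Passing from $1$ to $s$ adds $\frac\gamma2\log s$ to the exponent, so \textbf{P4} holds for a suitable $s$.

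Choose $\ee$ so small that $\norm{Dw}\leq1$ for all $w$ in the bounded set $\supp(\bmu_0+\bmu_1)\,\scr T$ with $\abs{(w)_1}\leq1-\delta$. Let $\bmu$ be the image of $\bmu_0+\bmu_1$ under $h\mapsto DhD^{-1}$. Conjugation preserves \textbf{P1}--\textbf{P4}. The walk started at $Dv$ is $Dh_k\cdots h_1v$, where the $h_k$ have law $\bmu_0+\bmu_1$. As long as it survives, its steps come from $\bmu_0$, it remains in $D\scr T$, and its first coordinate exceeds $1-\delta$ in modulus. This gives the upper bound. It also gives $V(Dv)=0$, by point 2 of Proposition \ref{pr:known} with $K$ large. The lower bound follows from $\norm{Dw}\geq\abs{(w)_1}$.
\end{proof}

\begin{proposition}[Lower bound]\label{pr:lower}
Let $1<q\leq\infty$. There are a compactly supported law satisfying \textbf{P1}--\textbf{P4}, with a density in $L^q$, and a non-empty open set $\scr U\subseteq Z\setminus\bb B$ such that
\[
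\bb P(\tau_v>n)\geq\left(c\,n^{-\alpha(d,q)}\log(\e n)^{-2/q}\right)^n,\qquad v\in\scr U,\ n\geq1.
\]
\end{proposition}

\begin{proof}
Let $w(t)=t^{-1/q}\log(\e/t)^{-2/q}$, which belongs to $L^q(0,1)$. Let $\mathcal C$ be the set of square matrices of size $d-1$ whose singular values lie in $[1/4,1/2]$. We write vectors as $(z,z')\in\bb R\times\bb R^{d-1}$. Put $\scr U_0=\{v:(v)_1>3,\ \norm v<4\}$ and $\ee=1/(8n)$, so that $(1-2\ee)^n\geq3/4$.

In each case below, the support of $\bmu_0$ preserves a bounded set $\scr T\supseteq\scr U_0$, and the density of $\bmu_0$ is normalized to have mass $1/2$. By Lemma \ref{le:completion} it is enough to bound $Q_n(v,1)$ from below for $v\in\scr U_0$, and to take $\scr U=D\scr U_0$.

\textit{Case $q\geq2$.} Let $\bmu_0$ have density $c\,w(1-\norm g)$ on $\{\norm g<1,\ \abs{\det g}\geq4^{-d}\}$. This density is in $L^q$, because the volume of $\{\norm g\leq\varrho\}$ is proportional to $\varrho^{d^2}$. Take $\scr T=\{0<\norm v\leq4\}$.

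Given a unit vector $u$, consider the matrices $g$ of the following form. First, $gu=\varrho u'$ with $\varrho\in[1-2\ee,1-\ee]$, $\norm{u'}=1$ and $(u')_1\geq1/2$. Second, in orthonormal bases beginning with $u$ and $u'$ respectively,
\[
g=\begin{pmatrix}\varrho&y^T\\0&C\end{pmatrix},\qquad\norm y\leq\frac{\sqrt\ee}2,\quad C\in\mathcal C.
\]
By Fubini's theorem these matrices fill a volume at least $c\,\ee^{(d+1)/2}$. They satisfy $\abs{\det g}\geq4^{-d}$, and by the Cauchy--Schwarz inequality,
\[
\norm{g(z,z')}^2\leq\left(\varrho^2+2\norm y^2\right)\left(z^2+\tfrac12\norm{z'}^2\right)+\tfrac14\norm{z'}^2\leq\left(1-\tfrac\ee2\right)\left(z^2+\norm{z'}^2\right).
\]
Hence $\ee/4\leq1-\norm g\leq2\ee$, and their $\bmu_0$-measure is at least
\[
c\,\ee^{(d+1)/2}w(\ee)=c\,\ee^{\alpha(d,q)}\log(\e/\ee)^{-2/q}.
\]
Start from $v\in\scr U_0$ and use such a matrix at each of $n$ steps, with $u$ the current normalized position. The norm stays above $9/4$, so the first coordinate stays above $9/8$. This gives the bound.

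\textit{Case $q<2$.} Let $\bmu_0$ have density $c\,t^{-(d-1)/q}w(t)$ on the set of matrices
\[
g=\begin{pmatrix}1-t&y^T\\y'&C\end{pmatrix},\qquad0<t\leq\tfrac18,\quad\norm y\leq t,\quad\norm{y'}\leq\tfrac14,\quad C\in\mathcal C.
\]
Integrating first in $y$ shows that this density is in $L^q$. Its support is compact in $\bb G$, since $1-t-y^TC^{-1}y'\geq1-2t\geq3/4$. Take $\scr T=\{(z,z'):0<z\leq4,\ \norm{z'}\leq z\}$.

For $(z,z')\in\scr T$, the first coordinate of $g(z,z')$ lies in $[(1-2t)z,z]$, and the remaining part has norm at most $3z/4$. Thus $g\scr T\subseteq\scr T$. The set $\{\ee/2\leq t\leq\ee\}$ has $\bmu_0$-measure at least
\[
c\,\ee^{d-(d-1)/q}w(\ee)=c\,\ee^{\alpha(d,q)}\log(\e/\ee)^{-2/q}.
\]
During $n$ steps taken in this set from $v\in\scr U_0$, the first coordinate stays above $9/4$. This gives the bound.
\end{proof}

\subsection{Construction of finitely supported laws}

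We first produce a prescribed sequence with a weighted automaton. We then make a product of matrices simulate this automaton.

A \emph{tape} is an infinite sequence of cells numbered from $1$. Each cell contains one of five instructions and may also carry a mark, so the alphabet has ten letters. The automaton has two states, \emph{parent} and \emph{child}, and each move erases the first few remaining cells. Fix $0<\varpi\leq1/2$. The parent ignores marks and obeys the instruction in the first remaining cell:
\[
\begin{array}{l|ccccc}
\text{instruction}&\text{wait}&\text{idle}&\text{skip}&\text{pay}&\text{split}\\\hline
\text{cells erased}&1&2&3&2&2\\
\text{weight}&1&1&1&\varpi&1
\end{array}
\]
On \emph{split} there are two possible moves, one staying in the parent state and one going to the child state. On the other instructions the state does not change. A child erases two cells, with weight $1$, if neither is marked. Otherwise it has no move.

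The weight of a sequence of moves is the product of their weights. Let $W_n(\omega)$ be the total weight of all sequences of $n$ moves starting in the parent state with tape $\omega$.

\begin{lemma}\label{le:tapes}
Let $(u_n)_{n\geq0}$ be a non-decreasing sequence of integers with $0\leq u_n\leq n/64$. There are tapes $\omega_1,\dots,\omega_{24}$ such that
\[
\varpi^{u_n}\leq\sum_{i=1}^{24}W_n(\omega_i)\leq72\,\varpi^{u_n},\qquad n\geq0.
\]
\end{lemma}

\begin{proof}
Call $n$ a \emph{jump} if $u_{n+1}>u_n$. For each jump $n$ we create a child of weight $\varpi^{u_n}$ which lives exactly until time $n$.

We build one tape for each $N_0\in\{16,18,\dots,62\}$, by listing the instructions that the parent executes. Define the \emph{lag} as twice the time minus the number of erased cells. A wait raises it by $1$, a skip lowers it by $1$, and the other moves preserve it.

The parent idles until time $N_0/2$. It then goes through one stage for each $N=N_0,4N_0,16N_0,\dots$. Stage $N$ starts at time $N/2$ with lag $0$, after exactly $u_N$ payments. This is true of the first stage because $u_{N_0}=0$. During the stage the parent acts as follows.
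\begin{enumerate}[label=(\alph*)]
\item It treats the integers $n\in[N,9N/8]$ in increasing order. If $n$ is a jump, it splits and then pays $u_{n+1}-u_n$ times. In either case it then waits twice.
\item It pays until the total number of payments is $u_{4N}$.
\item It skips until the lag is $0$, and then idles until time $2N$.
\end{enumerate}
For each stage $N$ we mark the cell numbered $2N+1$.

Steps (a) and (b) contain at most $N/4+2$ waits, at most $u_{4N}\leq N/16$ payments, and no more splits than payments. They therefore end by time $7N/8+2\leq N$. The skips end by time $5N/4+2\leq2N$, so the next stage starts as required. The parent has made at least $u_N$ payments at times in $[N/2,N]$, and $u_{4N}$ payments at times in $[N,2N]$. Hence its weight at any time $k$ is at most $\varpi^{u_k}$.

The child created for a jump $n$ has weight $\varpi^{u_n}$ and lag $2(n-N)$. At its birth between $N$ and $2N$ cells have been erased, so the first mark ahead of it is in cell $2N+1$. It reaches time $k$ if and only if $2k-2(n-N)\leq2N$, that is, $k\leq n$.

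On one tape, the children present at time $k$ correspond to distinct jumps $n\geq k$. Their exponents $u_n$ are distinct and at least $u_k$, so their total weight is at most $2\varpi^{u_k}$. This proves the upper bound.

For the lower bound, let $n$ be the first jump with $n\geq k$, so that $u_n=u_k$. We have $n\geq63$, and the intervals $[N,9N/8]$ of the $24$ tapes cover $[16,\infty)$. So some tape has a child for $n$. The first $k$ moves of the corresponding sequence have weight at least $\varpi^{u_k}$. If there is no such jump, the parent never pays more than $u_k$ times, and its weight suffices.
\end{proof}

We now code the automaton by affine maps. Identify the states with $0,1$ and the letters with $0,\dots,9$. The state $i$ with remaining tape $\omega$ receives the code
\[
t(i,\omega)=i+\sum_{k\geq1}10\,\omega(k)\,1000^{-k}.
\]
Let $\scr C\subseteq[0,2]$ be the set of codes. A \emph{rule} is a triple $j=(i,\,w_1\dots w_l,\,i')$ giving the old state, the erased word and the new state of a legal move. The set $J$ of rules is finite and does not depend on $\varpi$. For $j\in J$, set
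\[
f_j(t)=i'+1000^l\Big(t-i-\sum_{k=1}^l10\,w_k\,1000^{-k}\Big).
\]
If rule $j$ applies to the configuration with code $t$, then $f_j(t)$ is the code of the result. If it does not apply, then $f_j(t)$ differs from a code by a non-zero multiple of $10$, so that $f_j(t)\geq10$ or $f_j(t)\leq-8$.

We add the map $f_*(t)=t+10$ and put $J^*=J\cup\{*\}$. Let $B_j\geq1$ be the slope of $f_j$. Let $\scr C^+$ be the bounded set of values $f_j(t)\geq10$ with $j\in J^*$ and $t\in\scr C$.

Let $O_\psi$ be the rotation of angle $\psi$ in the plane $(e_1,e_2)$. Given an integer $m\geq1$ and small $\phi,\eta>0$, define
\[
\psi_k=-\phi+\frac{2k\phi}m,\qquad R=\frac1{\cos\phi-3\eta\sin\phi},\qquad v_k(t)=R\,O_{\psi_k}(e_1+\eta te_2),
\]
\[
O=O_{2\phi/m},\qquad H_j=O_{-\phi}\begin{pmatrix}1&0\\\eta f_j(0)&B_j\end{pmatrix}O_{-\phi}\quad(j\in J^*).
\]
All these matrices fix $e_3,\dots,e_d$. They satisfy $Ov_k(t)=v_{k+1}(t)$ and $H_jv_m(t)=v_0(f_j(t))$. The rotation $O$ serves as a clock which slows the automaton down. Finally set $v_*=3\tan\phi\ e_2$ and
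\[
\scr T_0=\{v_k(t):0\leq k\leq m,\ t\in\scr C\}\cup\{v_k(t):0\leq k<m,\ t\in\scr C^+\}.
\]
We say that $g$ \emph{kills} $v$ if $\abs{(gv)_1}\leq1-\delta$.

\begin{lemma}\label{le:clock}
For every $m\geq1$ there are $\phi,\eta>0$ and $\delta\in(0,1/2]$ such that $(v)_1>1$ on $\scr T_0$ and the following hold.
\begin{enumerate}
\item The matrix $O$ kills $v_m(t)$ for $t\in\scr C$, and $v_{m-1}(t)$ for $t\in\scr C^+$. It maps the rest of $\scr T_0$ into $\scr T_0$.
\item Each $H_j$ kills the points $v_k(t)\in\scr T_0$ with $k<m$. For $t\in\scr C$, it kills $v_m(t)$ if $f_j(t)\leq-8$, and maps it into $\scr T_0$ otherwise.
\item The matrices $O$ and $H_j$ kill $v_*$. For each $w\in\scr T_0$, some $L_w\in\bb G$ maps $v_*$ to $w$ and kills all of $\scr T_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\phi\in(0,\pi/2)$ with $B_j\tan\phi\leq1/10$ for all $j$. We then take $\eta$ small, and finally $\delta$ small. The limits below are taken as $\eta\to0$ and are uniform for bounded $t$. We have
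\begin{equation}\label{eq:ends}
(v_0(t))_1=1+R\eta(3+t)\sin\phi,\qquad(v_m(t))_1=1+R\eta(3-t)\sin\phi.
\end{equation}
Moreover $(v_k(t))_1\to\cos\psi_k/\cos\phi$. This limit exceeds $1$ for $0<k<m$, so $(v)_1>1$ on $\scr T_0$.

\textit{Point 1.} For $k=m+1$ the limit lies in $(0,1)$, so $O$ kills $v_m(t)$. The claim for $t\in\scr C^+$ follows from the second identity in \eqref{eq:ends}. The rest holds by the definition of $\scr T_0$.

\textit{Point 2.} For $k<m$, put $\chi=\phi-\psi_k\in(0,2\phi]$. Then
\[
(H_jv_k(t))_1\longrightarrow\cos\chi-B_j\tan\phi\,\sin\chi\in(0,1).
\]
The claim for $k=m$ follows from the first identity in \eqref{eq:ends}.

\textit{Point 3.} We have $\norm{H_j}\to B_j$ and $B_j\norm{v_*}\leq3/10$, which gives the first claim. Define $L_w$ by $L_wv_*=w$, $L_we_1=e_2$ and $L_we_i=e_i$ for $i\geq3$. It is invertible because $(w)_1\neq0$. For $v\in\scr T_0$,
\[
\abs{(L_wv)_1}=\frac{(w)_1\abs{\langle v,e_2\rangle}}{3\tan\phi}\leq\frac1{3\cos\phi}+o(1)<\frac12.\qedhere
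\]
\end{proof}

\begin{proposition}[Prescribed survival]\label{pr:prescribed}
Let $(a_n)_{n\geq0}$ be a positive sequence. Suppose that there are $C,c_0>0$ and $r\in(0,1)$ such that
\begin{equation}\label{eq:adm}
a_{n+k}\leq Cr^ka_n\qquad\text{and}\qquad a_n\geq c_0^{n+1}\qquad\text{for all }n,k\geq0.
\end{equation}
Then there are a finitely supported law satisfying \textbf{P1}--\textbf{P4} and a point $v\in Z\cap\bb B$ such that $\bb P(\tau_v>n)\asymp a_n$.
\end{proposition}

\begin{proof}
Fix $\pi_0\in(r,1)$ and let $\kappa=(1-\pi_0)/(3\operatorname{card}J^*)$. Choose $m$ so large that $\lambda:=\kappa\pi_0^m\geq r^{m+1}$. Put $M=m+1$ and apply Lemma \ref{le:clock}. For $1\leq l\leq M$, set
\[
b_n^{(l)}=\lambda^{-n}a_{l+Mn+m},\qquad\tilde b_n^{(l)}=\min_{k\leq n}b_k^{(l)}\big/b_0^{(l)}.
\]
By \eqref{eq:adm} we have $b_{n+k}^{(l)}\leq Cb_n^{(l)}$, so $\tilde b_n^{(l)}\asymp b_n^{(l)}$. The sequence $\tilde b^{(l)}$ is non-increasing, starts at $1$ and decays at most exponentially. We can therefore choose $\varpi\leq1/2$ with $\tilde b_n^{(l)}\geq\varpi^{n/64}$ for all $l$ and $n$. Lemma \ref{le:tapes}, applied to $u_n=\lfloor\log\tilde b_n^{(l)}/\log\varpi\rfloor$, gives tapes $\omega_{l,i}$ such that
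\begin{equation}\label{eq:W}
\lambda^n\sum_{i=1}^{24}W_n(\omega_{l,i})\asymp a_{l+Mn+m}.
\end{equation}

Let $t_{l,i}$ be the code of the parent state with tape $\omega_{l,i}$. Define $\bmu_0$ as the sum of the following point masses:
\begin{itemize}
\item mass $\pi_0$ at $O$ and mass $\kappa$ at $H_*$;
\item mass $\kappa$ times the weight of rule $j$ at $H_j$, for $j\in J$;
\item mass $(1-\pi_0)/(72M)$ at each of the $24M$ matrices $L_w$ with $w=v_{M-l}(t_{l,i})$.
\end{itemize}
The total mass is less than $1$. Each of these matrices either kills a given point of $\scr T=\scr T_0\cup\{v_*\}$ or sends it into $\scr T_0$. So Lemma \ref{le:completion} applies and its two bounds coincide. We may take $\ee\leq1$ there. Then $v=Dv_*$ belongs to $Z\cap\bb B$ and $\bb P(\tau_v>N)=Q_N(v_*,1)$ for all $N\geq1$.

A surviving trajectory from $v_*$ begins with some $L_w$. It then uses $O$ exactly $l-1$ times and is at $v_m(t_{l,i})$ at time $l$. By Lemma \ref{le:clock}, a trajectory from $v_m(t)$, $t\in\scr C$, survives $M$ steps exactly when it uses $H_j$ for an applicable rule $j$, followed by $m$ copies of $O$. It is then at $v_m(f_j(t))$. Hence
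\[
Q_{Mn}(v_m(t_{l,i}),1)=\lambda^nW_n(\omega_{l,i}).
\]
Each such trajectory can survive $m$ more steps, by using $H_*$ and then $m-1$ copies of $O$. So for $0\leq k\leq m$, the quantity $Q_{Mn+k}(v_m(t_{l,i}),1)$ lies between $\lambda^{n+1}W_n(\omega_{l,i})$ and $\lambda^nW_n(\omega_{l,i})$.

For $N\geq M$, put $n_l=\lfloor(N-l)/M\rfloor$. As $l$ runs from $1$ to $M$, the integer $l+Mn_l$ takes each of the values $N-m,\dots,N$ once. By \eqref{eq:W} and \eqref{eq:adm},
\[
\bb P(\tau_v>N)\asymp\sum_{l=1}^Ma_{l+Mn_l+m}=a_N+\dots+a_{N+m}\asymp a_N.
\]
For the finitely many $N<M$, both $\bb P(\tau_v>N)$ and $a_N$ are positive.
\end{proof}

\subsection{Statement of the results}

We can now answer the question for both classes of laws. Recall that $\alpha(d,q)$ is defined in \eqref{eq:alpha}.

\begin{theorem}[Laws with a density]\label{th:density}
Let $d\geq2$ and $1<q\leq\infty$.
\begin{enumerate}
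\item If $\bmu$ satisfies \textbf{P1}--\textbf{P4} and has a density, then $\frac1n\log\bb P(\tau_v>n)\to-\infty$, uniformly over the zeros $v$ of $V$.
\item If moreover the density is in $L^q$, there is $c>0$ such that for every zero $v$ of $V$ and every $n\geq1$,
\[
\bb P(\tau_v>n)\leq\frac{c^n}{(n!)^{\alpha(d,q)}}.
\]
\item There is a law satisfying \textbf{P1}--\textbf{P4}, with a compactly supported density in $L^q$, such that
\[
\log\bb P(\tau_v>n)\sim-\alpha(d,q)\,n\log n
\]
on a non-empty open set of zeros of $V$ outside $\bb B$. For $q=\infty$, we have more precisely $\log\bb P(\tau_v>n)=-\frac{d+1}2\,n\log n+O(n)$ on this set.
\end{enumerate}
\end{theorem}

\begin{proof}
Points 1 and 2 are contained in Proposition \ref{pr:upper}. Point 3 follows from point 2, Proposition \ref{pr:lower} and Stirling's formula.
\end{proof}

\begin{theorem}[Finitely supported laws]\label{th:finite}
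Let $d\geq2$ and let $(a_n)_{n\geq0}$ be a positive sequence. The following are equivalent.
\begin{enumerate}
\item There are a finitely supported law on $\GL_d(\bb R)$ satisfying \textbf{P1}--\textbf{P4} and a vector $v\neq0$, possibly in $\bb B$, such that $V(v)=0$ and $\bb P(\tau_v>n)\asymp a_n$.
\item There are $C,c_0>0$ and $r\in(0,1)$ such that $a_{n+k}\leq Cr^ka_n$ and $a_n\geq c_0^{n+1}$ for all $n,k\geq0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{pr:prescribed} shows that the second assertion implies the first. Conversely, assume the first. The probability $\bb P(\tau_v>n)$ is positive, so it is at least the $n$-th power of the smallest mass of an atom of $\bmu$. By Lemma \ref{le:gauge}, $G_nv\in Z$ on $\{\tau_v>n\}$. The Markov property and point 3 of Proposition \ref{pr:known} then give
\[
\bb P(\tau_v>n+k)\leq c_1\e^{-c_2k}\,\bb P(\tau_v>n).
\]
Both inequalities pass to $(a_n)$ after a change of constants.
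\end{proof}

For example, the sequence $a_n=\exp\left(-n-2^{\lfloor\log_2(n+1)\rfloor}\right)$ is realized in $\GL_2(\bb R)$. For the corresponding walk, $-\frac1n\log\bb P(\tau_v>n)$ has lower limit $3/2$ and upper limit $2$.

\end{document}
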